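# Complete Descriptions of Coloring Polytopes on Rings of Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ and $H$ be edge-disjoint graphs on a common vertex set. The maximum-impact coloring polytope is the convex hull of the proper colorings of $G$, each taken with a set of monochromatic edges of $H$. For edgeless $H$ it is the standard vertex coloring polytope. We give an explicit and complete linear description of it, for any number of colors, when every block of $G\cup H$ is a clique of $G$, an edge or a triangle of $H$, or a *ring*. A ring is a cyclic chain of cliques of $G$, each attached to the next through a common vertex or an edge of $H$. We deduce that clique and cycle inequalities complete the description of the standard coloring polytope of $G$, for all color sets, if and only if every block of $G$ is a clique or a cycle. This contains the cactus conjecture of Delle Donne and Marenco. Some restriction on $H$ is needed: if $G$ is edgeless and $H$ is one cycle, then with linearly many colors a facet may require exponentially large coefficients.

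*Keywords:* coloring, integer programming, complete descriptions, tree metrics.

## 1 Introduction

When rooms are assigned to lectures, simultaneous lectures must be kept apart, and lectures of one course should preferably share a room. Recording the first relation in a graph $G$ and the second in a graph $H$ leads to the *maximum-impact coloring problem* [2]: color $G$ properly from a set $C$ so that as many edges of $H$ as possible are monochromatic. In this application $H$ is a disjoint union of cliques.

Several families of facets of the associated polytope were found in [2]. Braga and Marenco [3] explained many of them through two procedures applied to small *templates*. One replaces a color by a set of colors, and the other replaces an edge by a clique. They also asked how far these ideas can be refined for classical vertex coloring. Behind this program lies the question of when inequalities built from cliques and color sets account for *all* the facets.

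Few complete descriptions are known even in the classical case. Delle Donne and Marenco [5] obtained them for trees and block graphs. They also derived a family of cycle inequalities from an auxiliary stable set problem, and conjectured that it completes the description for cacti. To our knowledge this has remained open even for cycles.

In this work we expand the edges of a cycle into cliques, expand its colors into sets, and allow edges of $H$ between the cliques. The resulting *ring inequalities* complete the description of every instance of this shape (Theorem 3.4). This settles the conjecture, and we determine exactly the graphs for which clique and cycle inequalities suffice for all color sets (Theorem 5.2). We also show that no finite pool of templates generates all the facets when $H$ may be an arbitrary cycle (Theorem 6.1).

The proof has two parts. First, matching duality replaces each clique by a tree metric on the colors. Walter [13] used a related passage to nonbipartite matching for the bipartite matching polytope with one quadratic term, and the trees reflect the known correspondence between rank-two valuated matroids and tree metrics (see [12]). Second, we use an exchange argument on the solutions lying in a facet, in the tradition of Lovász [9]. It shows that all the trees have the same diameter and that only two leaves of each tree matter. The parity argument behind the validity of our inequalities is that of the cycle inequalities for cuts [1].

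Section 2 gives the formulation and treats the simplest blocks. Section 3 introduces the ring inequalities, and Section 4 proves their completeness. Section 5 deals with classical coloring, Section 6 with the limits of templates, and Section 7 closes with open questions.

## 2 Integer programming formulation

Let $G=(V,E_G)$ and $H=(V,E_H)$ with $E_G\cap E_H=\emptyset$, and let $C$ be a finite nonempty set. We write $[\,\cdot\,]$ for the $0/1$ truth value of a statement.

**Definition 2.1** [2] A *solution* is a binary vector $(x,y)$ such that, for some proper coloring $\varphi:V\to C$ of $G$, we have $x_{vc}=[\varphi(v)=c]$ for all $v,c$ and $y_{uv}\le[\varphi(u)=\varphi(v)]$ for all $uv\in E_H$. The polytope $\mathcal P_{\rm MIC}(G,H,C)$ is the convex hull of the solutions. If $E_H=\emptyset$, we denote it by $\mathcal P_{\rm col}(G,C)$.

Equivalently, $(x,y)$ belongs to the polytope if and only if some random proper coloring has marginals $x$ and satisfies $0\le y_{uv}\le\Pr[\varphi(u)=\varphi(v)]$ on $E_H$.

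Write $x(S,D)=\sum_{v\in S}\sum_{c\in D}x_{vc}$. Partitions may have empty parts. The following constraints are valid, (3) being the partitioned inequalities of [2]:

$$x(v,C)=1\quad(v\in V),\qquad x\ge0,\qquad y\ge0,\tag{1}$$

$$x(K,c)\le1\qquad(K\text{ a clique of }G,\ c\in C),\tag{2}$$

$$y_{uv}\le x(u,D)+x(v,C\setminus D)\qquad(uv\in E_H,\ D\subseteq C).\tag{3}$$

For a triangle $uvw$ of $H$ and a partition $(D_u,D_v,D_w)$ of $C$, put $\tau=x(u,D_u)+x(v,D_v)+x(w,D_w)$. Two monochromatic edges of the triangle force $\tau=1$, so we also have

$$y_{uv}+y_{uw}\le1+\tau,\qquad y_{uv}+y_{uw}+y_{vw}\le1+2\tau.\tag{4}$$

**Lemma 2.2**

(i) *If $G\cup H$ is a clique of $G$, an edge of $H$, or a triangle of $H$, then (1)–(4) describe $\mathcal P_{\rm MIC}(G,H,C)$.*

(ii) *A point belongs to $\mathcal P_{\rm MIC}(G,H,C)$ if its restriction to every block of $G\cup H$ belongs to the polytope of that block.*

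**Proof.** (i) For a clique we have a face of a bipartite matching polytope. For an edge of $H$, (3) says that $y_{uv}\le\sum_c\min(x_{uc},x_{vc})$. Give both vertices the color $c$ with probability $\min(x_{uc},x_{vc})$, and use the remaining probability to complete the marginals.

For a triangle, let $m_c=\min(x_{uc},x_{vc},x_{wc})$, $m=\sum_c m_c$, and $z_e=\max(0,y_e-m)$. By (3) we can write $z_{uv}=\sum_c z_{uv,c}$ with $0\le z_{uv,c}\le\min(x_{uc},x_{vc})-m_c$, and likewise for the other edges. For each $c$, this upper bound is positive for at most one edge. By (4) and $y\le1$, we have $m+\sum_e z_e\le1$.

We can therefore choose disjoint events of probabilities $m_c$ and $z_{e,c}$. On them, give the color $c$ to all three vertices and to both ends of $e$, respectively. No marginal is exceeded, so the color of each vertex can be completed where it is still undefined.

(ii) Order the blocks so that each meets the union of the earlier ones in at most one vertex. Sample their colorings in this order, conditioning on the color of that vertex. ∎

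## 3 Ring inequalities

**Definition 3.1** Let $n\ge2$. A *ring* consists of pairwise disjoint vertex sets $J_1,I_1,\dots,J_n,I_n$, where the $I_j$ may be empty, such that for every $j$:

(i) the *joint* $J_j=\{u_j,v_j\}$ is either one vertex $u_j=v_j$ or an edge of $H$;

(ii) the *link* $K_j=I_j\cup\{v_j,u_{j+1}\}$ is a clique of $G$, where $u_{n+1}=u_1$.

The vertices $v_j$ and $u_{j+1}$ are the *ends* of link $j$. A block *is a ring* if its vertices and edges are exactly those of the joints and links of a ring.

The inequalities have terms for the links and terms for the joints. For link $j$, take $S\subseteq I_j$ and $D\subseteq C$ with $|D|=|S|+1$. We call

$$|S|-x(S,D)\qquad\text{and}\qquad |D|-x(S\cup\{v_j,u_{j+1}\},D)\tag{5}$$

a *penalty for $D$* and a *penalty for $C\setminus D$*, respectively. Penalties are nonnegative under (1) and (2). At a solution, a penalty for a set $A$ is at least $1$ if both ends of the link are colored in $A$. Indeed, if both are colored in $D$, then some vertex of $S$ is not. If neither is, then $S$ cannot use all of $D$.

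Now choose disjoint sets $A_j^+,A_j^-\subseteq C$ for $j=1,\dots,n$, and put $A_0^\pm=A_n^\mp$. Under a coloring $\varphi$, joint $j$ is

- *positive* if $\varphi(u_j)\in A_{j-1}^-$ and $\varphi(v_j)\in A_j^+$;
- *negative* if $\varphi(u_j)\in A_{j-1}^+$ and $\varphi(v_j)\in A_j^-$.

A joint is *signed* if it is positive or negative. Put $L_j^\pm=A_{j-1}^\mp\cap A_j^\pm$ and $L_j=L_j^+\cup L_j^-$.

If $u_j=v_j$, the *reward* of joint $j$ is $x(u_j,L_j)$. If $u_j\ne v_j$, let $e_j(L)$ stand for any function

$$y_{u_jv_j}-x(u_j,D)-x(v_j,D'),\qquad (D,D')\text{ a partition of }C\setminus L.$$

A *reward* is then a function of one of the forms

$$e_j(L_j),\tag{6}$$

$$e_j(L_j^-)+e_j\big(C\setminus(A_{j-1}^-\cup A_j^+)\big)+x(u_j,A_{j-1}^-)+x(v_j,A_j^+)-1,\tag{7}$$

or (7) with the superscripts $+$ and $-$ exchanged.

**Definition 3.2** Given rewards $g_j$, and penalties $h_j^\pm$ for the sets $A_j^\pm$, the corresponding *ring inequality* is

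$$\sum_{j=1}^n g_j\ \le\ n-1+\sum_{j=1}^n\big(h_j^++h_j^-\big).\tag{8}$$

The family is invariant under exchanging all signs. It is also invariant under cyclic relabeling of the ring, as one sees by setting $A_{j+n}^\pm=A_j^\mp$.

**Proposition 3.3** *The ring inequalities are valid for $\mathcal P_{\rm MIC}(G,H,C)$.*

**Proof.** At a solution, $e_j(L)\le[\varphi(u_j)=\varphi(v_j)\in L]$. Hence the first term of (7) is at most $[\text{joint $j$ is negative}]$. By inclusion–exclusion, the remaining terms add up to at most $[\text{joint $j$ is positive}]$. It follows that every reward satisfies $g_j\le[\text{joint $j$ is signed}]$.

Define a *defect* to be an unsigned joint, or a link $j$ with both ends colored in $A_j^+$ or both in $A_j^-$. It suffices to find one defect. Suppose that all joints are signed. If joints $j$ and $j+1$ have opposite signs for some $j<n$, then link $j$ is a defect. If all the signs agree, then link $n$ is a defect, because $A_0^\pm=A_n^\mp$. ∎

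For example, take the joints $\{k\}$ and $ij\in E_H$, with links $ki$ and $jk$. For colors $c\ne d$, let $A_1^+=\{c\}$ and $A_2^-=\{d\}$, and let $A_1^-$ and $A_2^+$ be their complements. With $g_2=2(y_{ij}-x_{id}-x_{jc})+x_{ic}+x_{jd}-1$, inequality (8) becomes

$$y_{ij}+x_{ic}+x_{jd}+x_{kc}+x_{kd}\le2+x_{id}+x_{jc},$$

which yields the semi-triangle template of [3].

Our main result is that rings require nothing further.

**Theorem 3.4** *Suppose that every block of $G\cup H$ is a clique of $G$, an edge or a triangle of $H$, or a ring. Fix one ring structure on each block of the last kind. Then, for every $C$, the polytope $\mathcal P_{\rm MIC}(G,H,C)$ is described by (1)–(4) and the inequalities (8) of these rings.*

**Corollary 3.5** *The description holds in each of the following cases:*

(i) *$G\cup H$ is a cactus and $H$ is a disjoint union of cliques;*

(ii) *$G$ is a disjoint union of cliques, $H$ is a matching, and contracting the cliques leaves a multigraph whose cycles are pairwise vertex-disjoint;*

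(iii) *$H$ is edgeless and $G$ is the line graph of a simple graph whose cycles are pairwise vertex-disjoint.*

**Proof.** In (i), a cycle with two consecutive edges of $H$ is a triangle of $H$, and every other cycle is a ring. In (ii) and (iii), each cycle of the underlying graph gives a ring whose joints are the edges of that cycle. The remaining blocks are cliques of $G$ and edges of $H$. ∎

## 4 Completeness of the description

### 4.1 Eliminating the interior of a link

We use two facts about the matching polytope of a graph.

- It is defined by the nonnegativity, degree and odd-set inequalities. Every affine function with minimum $0$ over it is a nonnegative combination of their slacks in which the odd sets used form a laminar family [6], [11, Chapters 25–26].
- Adjacent vertices differ by one alternating path or cycle [4], so their cardinalities differ by at most one. Consequently, fixing the cardinality to an integer gives an integral polytope.

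**Lemma 4.1** *Let $|I|+2\le|C|$ and $w\in\mathbb R^{I\times C}$. For distinct colors $c,d$, let $M(c,d)$ be the minimum $w$-weight of an injection $I\to C\setminus\{c,d\}$. There are a laminar family $\mathcal D$ of nonempty proper subsets of $C$, sets $S_D\subseteq I$ with $|S_D|=|D|-1$, numbers $\lambda_D,\nu_c\ge0$, and a constant $\kappa$ such that*

$$M(c,d)=\kappa+\nu_c+\nu_d+\sum_{D\in\mathcal D}\lambda_D[c,d\in D]\qquad(c\ne d),\tag{9}$$

*and every $x\ge0$ with $x(s,C)=1$ for all $s\in I$ satisfies*

$$wx\ge\kappa+\sum_c\nu_c\big(1-x(I,c)\big)+\sum_{D\in\mathcal D}\lambda_D\big(|S_D|-x(S_D,D)\big).\tag{10}$$

**Proof.** Consider the graph on $I\cup C$ having all edges between $I$ and $C$, with variables $x_{sc}$, and all edges inside $C$, with variables $z_{cd}$. Let $z(D)$ be the sum of $z$ over the pairs inside $D$. Let $\mathcal A$ be the affine space given by $x(s,C)=1$ for $s\in I$ and $z(C)=1$.

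The intersection of the matching polytope with $\mathcal A$ is a face of its section at cardinality $|I|+1$, so it is integral. Each of its vertices consists of one edge $cd$ and an injection $I\to C\setminus\{c,d\}$. Thus $\Phi=wx-\sum M(c,d)z_{cd}$ has minimum $0$ there, and every edge $cd$ occurs in a minimizer. By duality, $\Phi$ agrees on $\mathcal A$ with a nonnegative combination of slacks whose odd sets form a laminar family. Every slack used vanishes at all the minimizers.

An odd set $S\cup D$, with $S\subseteq I$ and $D\subseteq C$, gives the inequality

$$x(S,D)+z(D)\le(|S|+|D|-1)/2.$$

If $|D|\le|S|-1$, this follows from nonnegativity and the degree inequalities on $D$. If $|D|\ge|S|+3$, it follows from nonnegativity and the equations of $\mathcal A$. Substituting these derivations leaves only odd sets with $|D|=|S|+1$. Their traces on $C$ are distinct and form the required family $\mathcal D$.

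The degree slacks on $I$ vanish on $\mathcal A$. No slack $z_{cd}$ is used, since it is positive at a minimizer. Hence, for some $\xi\ge0$, the following identity holds on $\mathcal A$:

$$
\begin{aligned}
&wx-\xi x-\sum_c\nu_c\big(1-x(I,c)\big)-\sum_D\lambda_D\big(|S_D|-x(S_D,D)\big)\\
&\qquad=\sum_{cd}z_{cd}\Big(M(c,d)-\nu_c-\nu_d-\sum_D\lambda_D[c,d\in D]\Big).
\end{aligned}
$$

Since $x$ and $z$ vary independently on $\mathcal A$, both sides equal a constant $\kappa$. This gives (9) and (10). ∎

### 4.2 A ring of trees

Keep only the joints of a ring, and fix laminar families $\mathcal D_1,\dots,\mathcal D_n$ of nonempty proper subsets of $C$. A *state* $s$ of joint $j$ specifies the color $\ell s$ of $u_j$ and the color $rs$ of $v_j$. If the joint is an edge, the state also specifies a binary value $y\le[\ell s=rs]$. A *configuration* $\gamma=(\gamma_1,\dots,\gamma_n)$ is an arbitrary choice of states, with $\gamma_{n+1}=\gamma_1$.

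Let $R$ be the convex hull of the points $(x,y,t)$ in which $(x,y)$ encodes a configuration $\gamma$ and

$$t_{jD}\ge[r\gamma_j,\ \ell\gamma_{j+1}\in D]\qquad(1\le j\le n,\ D\in\mathcal D_j).$$

We call $t_{jD}$ a *formal penalty* for $D$, and $t_{jD}+1-x(\{v_j,u_{j+1}\},D)$ a formal penalty for $C\setminus D$. When evaluating a function at a configuration, we take $t$ minimal. A formal penalty for $A$ then equals $[r\gamma_j,\ell\gamma_{j+1}\in A]$.

**Proposition 4.2** *The polyhedron $R$ is described by (1) and (3) on the joints, the nonnegativity of the formal penalties, and the inequalities (8) written with formal penalties.*

**Proof.** Validity follows as in Proposition 3.3. The affine hull of $R$ is given by the equations in (1). Take a facet, obtained by minimizing a linear function whose coefficient on $t_{jD}$ is $\lambda_{jD}\ge0$. If $\lambda=0$, the facet inequality follows from (1) and (3) by Lemma 2.2.

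Assume that $\lambda\ne0$, and call the minimizing configurations *optimal*. We shall find a listed inequality that is tight at every optimal configuration, involves some $t_{jD}$, and involves only those with $\lambda_{jD}>0$. Such an inequality is tight on the facet but not on all of $R$, so it induces the facet.

Let $T_j$ be the tree whose nodes are $C$ and the sets $D\in\mathcal D_j$ with $\lambda_{jD}>0$. Each such $D$ is joined to the smallest node properly containing it by an edge of length $\lambda_{jD}$. Place every color at the smallest node containing it, and let $\rho_j$ be the distance in $T_j$. The edge above $D$ separates the colors of $D$ from the others. In particular, the set of colors at a leaf, meaning any node of degree one, has a formal penalty of the permitted kind.

We have $2[c,d\in D]=[c\in D]+[d\in D]-[\text{exactly one of $c,d$ is in }D]$. Therefore twice the objective value of a configuration has the form

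$$F(\gamma)=\sum_j w_j(\gamma_j)-\sum_j\rho_j(r\gamma_j,\ell\gamma_{j+1}),$$

where $w_j$ is affine in the variables of joint $j$. We call $\rho_j(r\gamma_j,\ell\gamma_{j+1})$ the *length* of link $j$. After scaling and relabeling, every tree has diameter at most $2$, and $T_n$ has leaves $o_n^+,o_n^-$ at distance $2$.

*Step 1: two leaves in every tree.* If no optimal configuration puts both ends of link $n$ at $o_n^+$, then the nonnegativity of the corresponding formal penalty is the inequality we seek. The same holds for $o_n^-$. So let $\alpha$ and $\beta$ be optimal configurations that put both ends at $o_n^+$ and at $o_n^-$, respectively.

For $1\le j<n$, let $\sigma^j=(\alpha_1,\dots,\alpha_j,\beta_{j+1},\dots,\beta_n)$, and define $\bar\sigma^j$ by exchanging $\alpha$ and $\beta$. Then

$$
\begin{aligned}
0&\le F(\sigma^j)+F(\bar\sigma^j)-F(\alpha)-F(\beta)\\
&=-4+\rho_j(r\alpha_j,\ell\alpha_{j+1})+\rho_j(r\beta_j,\ell\beta_{j+1})-\rho_j(r\alpha_j,\ell\beta_{j+1})-\rho_j(r\beta_j,\ell\alpha_{j+1})\le0.
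\end{aligned}
$$

Hence $\sigma^j$ is optimal, and $T_j$ has leaves $o_j^+,o_j^-$ at distance $2$, with $r\alpha_j,\ell\beta_{j+1}$ at $o_j^+$ and $r\beta_j,\ell\alpha_{j+1}$ at $o_j^-$.

Put $T_0=T_n$ and $o_0^\pm=o_n^\mp$, and let $A_j^\pm$ be the set of colors at $o_j^\pm$. Every $\alpha_j$ is then positive and every $\beta_j$ is negative.

Each of the optimal configurations $\beta,\sigma^1,\dots,\sigma^{n-1},\alpha$ has one link of length $0$ and $n-1$ links of length $2$. Comparing consecutive ones gives $w_j(\alpha_j)=w_j(\beta_j)$. By adding constants, we may assume that these values are $0$. Then $\min F=-2(n-1)$.

*Step 2: a bound at each joint.* Identify the path from $o_j^-$ to $o_j^+$ with $[-1,1]$. Let $p_j(c)$ be the point of this path nearest to the color $c$, and let $\eta_j(c)$ be its distance from $c$. Then

$$\rho_j(c,o_j^\pm)=1\mp p_j(c)+\eta_j(c),\qquad \rho_j(c,d)\le\eta_j(c)+\eta_j(d)+|p_j(c)-p_j(d)|.$$

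Since $o_j^\pm$ are leaves, $p_j(c)=\pm1$ exactly when $c\in A_j^\pm$. Note also that $p_0=-p_n$ and $\eta_0=\eta_n$. For a state $s$ of joint $j$, put

$$a(s)=-p_{j-1}(\ell s),\qquad b(s)=p_j(rs),\qquad \psi_j(s)=w_j(s)-\eta_{j-1}(\ell s)-\eta_j(rs).$$

The state is positive if and only if $a=b=1$, and negative if and only if $a=b=-1$.

The configuration $(\alpha_1,\dots,\alpha_{j-1},s,\beta_{j+1},\dots,\beta_n)$ has value

$$w_j(s)-2(n-2)-\rho_{j-1}(o_{j-1}^+,\ell s)-\rho_j(rs,o_j^+)=\psi_j(s)-a(s)+b(s)-2(n-1).$$

This is at least $\min F$. Repeating the computation with $\alpha$ and $\beta$ exchanged, we obtain

$$\psi_j(s)\ge|a(s)-b(s)|.\tag{11}$$

*Step 3: every optimal configuration has exactly one defect.* For a configuration $\gamma$, put $a_j=a(\gamma_j)$, $b_j=b(\gamma_j)$ and $a_{n+1}=-a_1$. Let

$$m_j=\max(|b_j|,|a_{j+1}|),\qquad \Delta=\sum_j\big(|a_j-b_j|+|b_j-a_{j+1}|\big).$$

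The number $\Delta$ is the total variation of the sequence $a_1,b_1,\dots,a_n,b_n,-a_1$. Every term $z$ of this sequence satisfies $\Delta\ge|a_1-z|+|z+a_1|\ge2|z|$, so $\Delta\ge2m_k$ for every $k$. Using (11) and the identity $|a+b|+|a-b|=2\max(|a|,|b|)$, we get

$$F(\gamma)\ge\sum_j\psi_j(\gamma_j)-\sum_j|b_j+a_{j+1}|\ge\Delta-2\sum_jm_j\ge-2\sum_{j\ne k}m_j\ge-2(n-1).$$

Let $\gamma$ be optimal. Since $n\ge2$ and $k$ is arbitrary, all $m_j$ equal $1$, we have $\Delta=2$, and every $\gamma_j$ satisfies (11) with equality.

Continue the sequence so that it changes sign after every $2n$ steps, and start at a term equal to $1$. The next $2n$ steps end at $-1$ and have total length $2$, so the sequence is nonincreasing along them. These steps correspond alternately to joints and links. A link is a defect exactly when its step has length $2$.

Every link step has an endpoint $\pm1$, because $m_j=1$. Hence the terms lying strictly between $-1$ and $1$ all belong to one joint. If there are such terms, no step has length $2$, and this joint is the only defect. Otherwise one step has length $2$ and the others have length $0$, so again there is exactly one defect.

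*Step 4: exact rewards.* Call a state *used* if it occurs in an optimal configuration. By Step 3, it remains to choose each reward $g_j$ so that it equals $[s\text{ is signed}]$ at every used state $s$. This is automatic when the joint is a vertex.

Let joint $j$ be an edge, with states $(c,d,y)$. Here $a$ depends only on $c$ and $b$ only on $d$, and we can write

$$\psi_j(c,d,y)=f(c)+f'(d)-\mu y.$$

By moving a constant between $f$ and $f'$, we may assume that $\min_c(f(c)+a(c))=\theta$ and $\min_c(f(c)-a(c))=-\theta$ for some $\theta$. These equations and (11) for $y=0$ give

$$f(c)\ge|a(c)-\theta|,\qquad f'(d)\ge|b(d)-\theta|\qquad(c,d\in C).\tag{12}$$

The bounds (12) survive if $\theta$ is replaced by the nearest point of $[-1,1]$. By the symmetry between the signs, we may then assume $0\le\theta\le1$.

A used state $(c,d,0)$ is tight in (11). It is therefore tight in both parts of (12), and $\theta$ lies between $a(c)$ and $b(d)$. Moreover, $\beta_j$ is negative and $\psi_j(\beta_j)=0$, so (12) forces $\mu\ge2(1+\theta)$.

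Let $X$ and $Y$ be the sets of colors taken by $u_j$ and by $v_j$ in the used states with $y=0$. If $c\in X\cap Y$, then (11) for the state $(c,c,1)$ gives

$$|a(c)-\theta|+|b(c)-\theta|\ge2(1+\theta)+|a(c)-b(c)|.$$

Each term on the left is at most $1+\theta$. Thus either $c\in L_j^-$, or $\theta=0$ and $c\in L_j^+$.

For any $L\supseteq X\cap Y$, define $e_j(L)$ using $D=C\setminus(L\cup X)$ and $D'=X\setminus L$. On used states this function equals $[y=1\text{ and the common color is in }L]$. There are two cases.

- If $\theta<1$, no used state with $y=0$ is signed. The reward (6) is then exact on the used states.
- If $\theta=1$, every used state with $y=0$ has $a=1$ or $b=1$. Put $N=C\setminus(A_{j-1}^-\cup A_j^+)$, so that $X\cap Y\subseteq L_j^-\subseteq N$. On used states, $e_j(L_j^-)=[a=b=-1]$ and $e_j(N)=[a\ne1\text{ and }b\ne1]$. The reward (7) is then exact.

With these rewards, (8) is tight at every optimal configuration. ∎

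### 4.3 Proof of Theorem 3.4

By Lemma 2.2, we may assume that the instance is one ring. Suppose that $(x^*,y^*)$ satisfies the system but lies outside the polytope. Choose a linear function $w$ and a number $w_0$ with $w(x^*,y^*)<w_0$ and $w\ge w_0$ on all solutions. This is possible even if there are no solutions.

Constraints (1) and (2) give $|K_j|\le|C|$, so Lemma 4.1 applies to the restriction of $w$ to each $I_j\times C$. Add all singletons to each family $\mathcal D_j$, with $S_{\{c\}}=\emptyset$. Their multipliers affect neither (9) nor (10), so they may be taken as large as we wish. Let $w^J$ be the part of $w$ on the joints, and put

$$W(x,y,t)=w^J(x,y)+\sum_j\Big(\kappa_j+\sum_c\nu_{jc}\,x(\{v_j,u_{j+1}\},c)+\sum_{D\in\mathcal D_j}\lambda_{jD}t_{jD}\Big).$$

By (9), a configuration that gives distinct colors to the ends of every link extends to a solution of weight $W$. Every other configuration pays a singleton multiplier. Hence $W\ge w_0$ on $R$ once these multipliers are large enough.

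Set $t^*_{jD}=|S_D|-x^*(S_D,D)$, using the set $S_D$ of link $j$. This substitution turns the formal penalties into the penalties (5). By Proposition 4.2, the restriction of $(x^*,y^*)$ to the joints, together with $t^*$, belongs to $R$. Finally, (10) and (2) give

$$w(x^*,y^*)\ge W(x^*,y^*,t^*)\ge w_0,$$

a contradiction. ∎

## 5 The classical vertex coloring polytope

**Definition 5.1** Let $v_1\dots v_n$ be a cycle of $G$, and choose a color $c_j$ for each edge $v_jv_{j+1}$, with $c_0=c_n$. Let $q$ be the number of indices $j$ with $c_{j-1}\ne c_j$. The corresponding *cycle inequality* is

$$\sum_{j=1}^n x(v_j,\{c_{j-1},c_j\})\le\Big\lfloor\frac{n+q}2\Big\rfloor.\tag{13}$$

Colorings are stable sets of the auxiliary graph on $V\times C$ that joins $(v,c)$ to $(v,d)$ for $c\ne d$, and $(u,c)$ to $(v,c)$ for $uv\in E_G$. The variables in (13) lie on a cycle of length $n+q$ in this graph, so (13) is valid. We take the conjecture of [5] in the following form: (1), (2) and (13) describe $\mathcal P_{\rm col}(G,C)$ when $G$ is a cactus. Keeping only the chordless odd cycles of the auxiliary graph gives an equivalent statement, since their inequalities and the edge inequalities imply the others.

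**Theorem 5.2** *Constraints (1), (2) and (13) describe $\mathcal P_{\rm col}(G,C)$ for every $C$ if and only if every block of $G$ is a clique or a cycle.*

**Proof.** *Sufficiency.* Regard a cycle as a ring whose joints are its vertices. By Theorem 3.4, it is enough to derive its ring inequalities from (1), (2) and (13).

The only penalties are $0$ for $\{c\}$ and $s_j(c)=1-x_{v_jc}-x_{v_{j+1}c}$ for $C\setminus\{c\}$. We may therefore assume that each link is of one of two types:

- *full*, with sets $\{c_j\}$ and $C\setminus\{c_j\}$ and total penalty $s_j(c_j)$;
- *thin*, with two singletons and total penalty $0$.

We must prove that

$$\Lambda:=\sum_jx(v_j,C\setminus L_j)+\sum_{j\text{ full}}s_j(c_j)\ge1.$$

All terms are nonnegative, so this holds if some $L_j$ is empty. Assume that none is.

*Case 1: all links are full.* Define the sign $\varepsilon_j$ by $A_j^{\varepsilon_j}=\{c_j\}$, so that $\varepsilon_0=-\varepsilon_n$. The set $L_j$ equals $\{c_{j-1}\}\triangle\{c_j\}$ if $\varepsilon_{j-1}=\varepsilon_j$, and its complement otherwise. In particular, the sign changes wherever $c_{j-1}=c_j$.

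If it changes nowhere else, then $n-q$ is odd, and (13) gives

$$\Lambda=n+q-2\sum_jx(v_j,\{c_{j-1},c_j\})\ge1.$$

Otherwise, we may assume that $c_0\ne c_1$ and $\varepsilon_0\ne\varepsilon_1$. Put $a_j=x(v_j,A_{j-1}^-)$, $b_j=x(v_j,A_j^+)$ and $a_{n+1}=1-a_1$. Then $x(v_j,C\setminus L_j)\ge|a_j-b_j|$ and $s_j(c_j)=|b_j-a_{j+1}|$. The triangle inequality yields

$$\Lambda\ge x(v_1,\{c_0,c_1\})+|a_1+b_1-1|=1.$$

*Case 2: some link is thin, and either some link is full or $n$ is odd.* Put $Z_j=C\setminus(A_j^+\cup A_j^-)$. We can choose signs $\delta_j$ on the thin links so that $\delta_{j-1}=-\delta_j$ whenever links $j-1$ and $j$ are both thin, where $\delta_0=-\delta_n$.

Make all thin links full by adding $Z_j$ to $A_j^{\delta_j}$, obtaining a sum $\Lambda'$ and sets $L_j'$. Using the opposite signs gives $\Lambda''$ and $L_j''$. The two new penalties of link $j$ add up to $x(\{v_j,v_{j+1}\},Z_j)$.

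A color in exactly one of $Z_{j-1},Z_j$ lies in exactly one of $L_j',L_j''$, and a color in both lies in both. The membership of every other color is unchanged. Comparing coefficients gives $2\Lambda=\Lambda'+\Lambda''$, which is at least $2$ by the preceding cases.

*Case 3: all links are thin and $n$ is even.* If all the sets $L_j^\pm$ were nonempty, we would have $A_j^\pm=A_{j-1}^\mp$ for every $j$. This would give $A_n^+=A_0^+=A_n^-$, which is impossible. By symmetry, assume $L_1^-=\emptyset$.

Write $A_j^+=\{c_j\}$ for $1\le j\le n$. Since $L_1\ne\emptyset$, we have $c_n=c_1$ and $L_1=\{c_1\}$. For $j\ge2$, we have $L_j\subseteq\{c_{j-1},c_j\}$, and $c_{j-1}\ne c_j$ because $L_j\ne\emptyset$. Thus (13), with $q=n-1$, gives $\Lambda\ge1$.

*Necessity.* Suppose that a block is neither a clique nor a cycle. We first show, by a standard argument (compare [7]), that it contains an induced *theta*, that is, a union of three internally disjoint paths between two vertices.

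If the block contains a triangle, let $Z$ be a maximal clique containing it. Otherwise let $Z$ be a shortest cycle of the block. Take a shortest path with distinct ends in $Z$ and nonempty interior outside $Z$.

Suppose that its interior is one vertex $z$. In the clique case, $z$ together with two neighbors and one non-neighbor in $Z$ induces a theta. In the cycle case, three neighbors of $z$ in $Z$ would give a shorter cycle, so $Z\cup\{z\}$ induces a theta. If the interior is longer, minimality shows that it is an induced path attached to $Z$ only by the two end edges. Together with the cycle $Z$, or with a triangle of the clique $Z$ containing the ends, it induces a theta.

Let the theta consist of paths $P_1,P_2,P_3$ from $u$ to $v$. Give each vertex $z\ne v$ of $G$ its *own* color $c_z$, and add one further color $c_0$. Let $b_i$ be the own color of the predecessor of $v$ on $P_i$. Define $x$ by

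$$x_{uc_u}=\tfrac13,\qquad x_{uc_0}=\tfrac23,\qquad x_{vb_i}=\tfrac13\quad(i=1,2,3).$$

For an interior vertex $z$ of a path, with predecessor $z^-$, put $x_{zc_z}=\frac23$ and $x_{zc_{z^-}}=\frac13$. Outside the theta put $x_{zc_z}=1$.

Consider a proper coloring inside the support of $x$. Giving $c_u$ to $u$ forces every interior vertex to take its own color, which leaves no color for $v$. Since $x_{uc_u}>0$, it follows that $x\notin\mathcal P_{\rm col}(G,C)$.

On each cycle $P_i\cup P_j$, however, $x$ is the average of three proper colorings of that cycle. In the first, $v$ takes $b_k$, where $k\ne i,j$, and every other vertex takes its own color. In the second, $v$ takes $b_i$ and $u$ takes $c_0$. The interior vertices of $P_i$ take the own colors of their predecessors, and those of $P_j$ take their own colors. The third exchanges $i$ and $j$.

Every clique of the theta lies, with its edges, on one of these three cycles, so $x$ satisfies (2). It also satisfies (13) on these cycles. Any other cycle of $G$ meets the theta in disjoint paths, and its remaining vertices have private colors. By Lemma 2.2, $x$ is a convex combination of proper colorings on that cycle too. Hence $x$ satisfies all of (1), (2) and (13). ∎

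## 6 Limits of templates

The procedures of [3] enlarge an inequality by copying coefficients. Starting from finitely many integer templates, they therefore produce only bounded coefficients. The next result shows that this cannot suffice when $H$ is allowed to be an arbitrary cycle. Its proof encodes linear equations by paths, in the spirit of Itai [8] and of Průša and Werner [10].

**Theorem 6.1** *For every $m\ge1$ there is an instance with $G$ edgeless, $H$ a cycle, and $|V|,|C|=O(m)$, whose polytope has a facet with the following property. Every integer inequality $\pi x+\mu y\le\pi_0$ inducing it satisfies $\|\pi\|_1+\|\mu\|_1\ge2^m$.*

**Proof.** We build a digraph with arc lengths $\omega$, where unspecified lengths are $0$. For $0\le j\le m$, take arcs $e_j,e_j'$ of length $2^j$, all vertex-disjoint, and add an arc from the head of $e_j$ to the tail of $e_j'$. Let $Q_j$ be the resulting path of three arcs.

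Consider the pairs of paths $(P,P')=(e_j,e_j')$ for $j\le m$ and $(P,P')=(Q_j,e_{j+1})$ for $j<m$. For each pair, add new nodes $s,t$, arcs from $s$ to the first nodes of $P$ and $P'$, and arcs from their last nodes to $t$. Add also a *return arc* $ts$ of length $-\omega(P)=-\omega(P')$. Finally, add nodes $s^*,t^*$, arcs $s^*i$ and $it^*$ for every earlier node $i$, and a return arc $t^*s^*$.

A *tour* is a directed cycle with exactly one return arc. Every tour has nonnegative length, since a tour through the return arc of $(P,P')$ must contain $P$ or $P'$.

Without the return arcs the digraph is acyclic. Number its nodes $1,\dots,N$ in topological order. Let $H$ be the cycle $z_1\dots z_N$, and let the colors be the arcs. An arc $ik$ *covers* $z_i,\dots,z_{k-1}$, read cyclically.

Consider the face on which $x_{zc}=0$ unless $c$ covers $z$. On this face the inequalities

$$y_{z_{i-1}z_i}\le1-x(z_{i-1},\delta^-(i)),\qquad y_{z_{i-1}z_i}\le1-x(z_i,\delta^+(i))$$

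are valid, where $\delta^-(i)$ and $\delta^+(i)$ are the sets of arcs entering and leaving $i$. Let $\mathcal F$ be the smaller face on which they are all tight.

At an integer point of $\mathcal F$, an arc that is used colors every vertex it covers. The vertex $z_N$ is covered exactly by the return arcs. Hence the integer points of $\mathcal F$ correspond to the tours, and their coordinates and the arc incidence vectors determine each other affinely. The tours of length $0$ span a proper face $\mathcal F'$ of $\mathcal F$. Choose a facet of the whole polytope that contains $\mathcal F'$ but not $\mathcal F$.

Fix an integer inequality inducing this facet. Since every tour has one return arc, the slack of the inequality at a tour is the length of the tour under some arc weights $\omega'$. By adding differences of node potentials, we may assume that $\omega'$ vanishes on all arcs incident with $s^*$.

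The tours $s^*it^*$ now show that $\omega'(it^*)=0$. The tours $s^*ikt^*$ show that $\omega'(ik)=0$ for every other non-return arc with $\omega(ik)=0$. The two tours of length $0$ associated with each pair $(P,P')$ then give

$$\omega'(e_j)=\omega'(e_j'),\qquad\omega'(e_{j+1})=2\omega'(e_j),$$

and they determine $\omega'$ on the return arcs. Thus $\omega'=\kappa\omega$, where $\kappa\ne0$ because the facet does not contain $\mathcal F$.

The tour that goes from $s^*$ directly through $e_j$ to $t^*$ has slack $\kappa2^j$. Taking $j=0$ shows that $\kappa$ is a positive integer. So one binary point has slack $0$ and another has slack at least $2^m$, which proves the bound. ∎

## 7 Conclusions

On a ring, every facet not given by (1)–(3) is induced by a parity inequality built from cliques and sets of colors. The two expansions proposed in [3] thus point to the right inequalities for these instances, including classical coloring on cacti. Theorem 6.1 shows that long cycles of $H$ behave differently.

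We have not determined which ring inequalities are irredundant, and we have not tested them computationally. They are valid for rings inside arbitrary instances, so a combinatorial separation routine would be useful. Another open case is that of rings whose joints are paths of $H$ of bounded length, where Steps 1–3 of Proposition 4.2 suggest an approach but the required rewards are unknown.
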